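# Failure of Nesterov-type dual extrapolation in non-Hilbert real Banach spaces with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial forward–backward methods are often carried from Hilbert to Banach spaces by extrapolating the images of the iterates under the duality map. We show that the accelerated regime does not survive this transfer. Let $E$ be a smooth, strictly convex and reflexive real Banach space whose norm does not come from an inner product. Suppose that the inertial parameters lie in $[0,1]$ and eventually exceed a constant $\mu_*(E)<1$, as those of FISTA do. Then, for some coercive Lipschitz convex function and some start at rest, the inertial proximal algorithm with constant step enters a cycle that contains no minimizer.

When $E$ is moreover 2-uniformly convex or an $L_p$ space, we treat all explicit gradient schemes that are linear in the dual variables, with constant coefficients and memory $d$. If such a scheme converges from all initial points on all functions of condition number $\kappa$ relative to $\frac12\|\cdot\|^2$, then its worst-case linear rate $\rho$ satisfies
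$$1-\rho\le\min\{C^d\kappa^{-1},\,C\kappa^{-1/2-\eta}\},$$
where $C,\eta>0$ depend only on $E$. For these schemes, bounded memory therefore gains at most a constant factor, and no amount of memory recovers Nesterov's exponent $1/2$. Applications include a characterization of Hilbert spaces.

**MSC:** 47H05; 47J25; 46C15; 90C25

**Keywords:** Monotone inclusion; Convex minimization; Inertia; FISTA; Duality map; Periodic orbit

## 1 Introduction

Let $E$ be, for the moment, a real Hilbert space. Given a single-valued monotone operator $A$ and a maximal monotone operator $B$, the forward–backward algorithm seeks
$$w\in E\quad\text{with}\quad 0\in(A+B)w. \tag{1}$$
Convex minimization is the case in which $A$ is a gradient and $B$ is a subdifferential. Since the work of Polyak [19], an inertial term has been the standard way to speed up such algorithms. The largest gains require an inertial parameter close to 1, as in the next two results.

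**Theorem 1.1** ([2, 3, 4, 8]) *Let $E$ be a Hilbert space, let $\lambda>0$, and let $f$ be a proper, convex, lower semicontinuous function with a minimizer. Let $w_0=w_1$ and*
$$w_{n+1}=(I+\lambda\partial f)^{-1}\big(w_n+\mu_n(w_n-w_{n-1})\big).$$
*If $\mu_n\equiv\mu\in[0,1)$, then $f(w_n)\to\min f$. If $\mu_n=\frac{n-1}{n+2}$, then $f(w_n)-\min f=O(n^{-2})$.*

**Theorem 1.2** ([17]) *Let $f$ be a $\kappa^{-1}$-strongly convex function with 1-Lipschitz gradient on a Hilbert space, and let $\mu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then the iterates*
$$x_n=(1+\mu)\big(x_{n-1}-\nabla f(x_{n-1})\big)-\mu\big(x_{n-2}-\nabla f(x_{n-2})\big)$$
*satisfy $\|x_n-\arg\min f\|^2=O\big((1-\kappa^{-1/2})^n\big)$.*

In a Banach space, $A$ and $B$ take values in $E^*$, and the identity is replaced by the normalized duality map $J$. Forward–backward methods of this kind were studied by Shehu [20] and by Kimura and Nakajo [13]. Adamu, Kitkuan, Kumam, Padcharoen and Seangwattana [1] added inertia in the dual space, through the algorithm
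$$\begin{cases}y_n=J^{-1}\big(Jw_n+\mu_n(Jw_n-Jw_{n-1})\big),\\ z_n=(J+\lambda_nB)^{-1}(Jy_n-\lambda_nAy_n),\\ w_{n+1}=J^{-1}(a_nJv+b_nJy_n+c_nJz_n),\end{cases}\tag{2}$$
where $a_n,b_n,c_n\ge0$ sum to 1.

Their convergence theorem is set in 2-uniformly convex and uniformly smooth spaces. It chooses $\mu_n$ during the run so that, in particular, $\sum\mu_n\|Jw_n-Jw_{n-1}\|^2<\infty$. Their experiments are Euclidean convex minimization problems, use $\mu_n=0.95$, and take the fast iterative shrinkage-thresholding algorithm (FISTA) [3] as a benchmark. This contrast raises the question behind the whole construction: *in which Banach spaces does dual extrapolation deliver the benefits of Theorems 1.1 and 1.2?*

We study two models. The first is (2) with $A=0$, $B=\partial f$, $a_n=b_n=0$ and constant step:
$$w_{n+1}=(J+\lambda\partial f)^{-1}\big(Jw_n+\mu_n(Jw_n-Jw_{n-1})\big),\qquad n\ge1. \tag{3}$$
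The second is the general explicit dual scheme with real constant coefficients and memory $d$:
$$Jx_n=\sum_{i=1}^d\big(\alpha_iJx_{n-i}-\beta_i\nabla f(x_{n-i})\big),\qquad n\ge d. \tag{4}$$
It contains the dual forms of the heavy ball method, Nesterov's method and multi-step inertial gradient methods. The points $y_n$ of (2) satisfy (4) with $d=2$ when $A=\nabla f$, $B=0$, $a_n=0$ and the other parameters are constant.

Theorem 3.5 shows that both conclusions of Theorem 1.1 fail for (3) in *every* smooth, strictly convex and reflexive non-Hilbert space. Theorem 3.6 shows that no scheme (4) restores Theorem 1.2 in a non-Hilbert space that is 2-uniformly convex or an $L_p$ space, when conditioning is measured relative to $\frac12\|\cdot\|^2$ and all initial points are allowed. Both results apply already in dimension two, to norms arbitrarily close to the Euclidean one.

The closest negative results that we know are of two kinds.

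- Dragomir, Taylor, d'Aspremont and Bolte [6] proved that Bregman gradient methods cannot be accelerated uniformly over all kernels. They construct the kernel together with the objective, in a dimension that grows with the number of steps. Our class of methods is narrower, but the geometry is prescribed in advance.
- In Euclidean space, Lessard, Recht and Packard [14] found a cycle of the heavy ball method. Goujaud, Taylor and Dieuleveut [7] used cycles to rule out its acceleration. We follow this strategy, but for methods that have no such cycles in Hilbert spaces.

Accelerated methods for non-Euclidean norms do exist [5, 18]. They combine averaging in $E$ with accumulation of gradients in $E^*$, and so are not of the form (3) or (4). Accelerated Bregman methods under additional scaling assumptions appear in [9, 24].

The idea of the proofs is as follows. For $f=\frac12\|\cdot\|^2$, the dual iterates obey a linear recursion in any space. Near full inertia, this recursion is a lightly damped harmonic oscillator. In a Hilbert space, conservation of energy prevents a small additional gradient force from cancelling the damping. We show that this obstruction disappears as soon as $J$ is nonlinear.

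The periodic solution is found by a reduction of Lyapunov–Schmidt type. The slit-plane function in the proof of Theorem 3.6 comes from the gain margin problem of Khargonekar and Tannenbaum [12], which was applied to quadratic optimization in [22].

## 2 Preliminaries

From now on, $E$ is a smooth, strictly convex and reflexive real Banach space. We call it *non-Hilbert* if its norm is not induced by an inner product.

The map $J:E\to E^*$ is a homogeneous, norm-to-weak continuous bijection. The maps $J$ and $J^{-1}$ are the Gâteaux derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. For a proper, convex, lower semicontinuous $f$, the map $(J+\lambda\partial f)^{-1}$ is single-valued on $E^*$, and
$$z=(J+\lambda\partial f)^{-1}Jy\iff Jy-Jz\in\lambda\partial f(z). \tag{5}$$
See [25] for these facts.

**Definition 2.1** For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of continuous, Gâteaux differentiable $f:E\to\mathbb R$ such that $f-\frac1{2\kappa}\|\cdot\|^2$ and $\frac12\|\cdot\|^2-f$ are convex.

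This is conditioning relative to $\frac12\|\cdot\|^2$ in the sense of [15]. In a Hilbert space it gives the class of Theorem 1.2.

**Lemma 2.2** ([11]) *A normed space all of whose two-dimensional subspaces are Euclidean is an inner product space.*

**Lemma 2.3** ([23]) *If $E$ is 2-uniformly convex, there is $c_E>0$ such that $\langle x-y,Jx-Jy\rangle\ge c_E\|x-y\|^2$ for all $x,y\in E$. The spaces $L_p$, $1<p\le2$, are 2-uniformly convex.*

**Lemma 2.4** (Whitney extension; [21, Ch. VI]) *Let $K\subset\mathbb R^2$ be compact. Let $G:K\to\mathbb R$ and $\psi:K\to\mathbb R^2$ be bounded by $\varepsilon$, and suppose that for $x,y\in K$,*
$$|\psi(x)-\psi(y)|\le\varepsilon|x-y|,\qquad |G(x)-G(y)-\psi(y)\cdot(x-y)|\le\varepsilon|x-y|^2.$$
*Then there is $g\in C^{1,1}(\mathbb R^2)$ with $g=G$ and $\nabla g=\psi$ on $K$, and $\|g\|_{C^{1,1}}\le C\varepsilon$ for an absolute constant $C$.*

The next lemma is a strict form of the usual convex interpolation.

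**Lemma 2.5** *Let $z_n\in E$, $u_n\in E^*$ and $F_n\in\mathbb R$, $1\le n\le N$, satisfy*
$$F_m>F_n+\langle z_m-z_n,u_n\rangle\quad(m\ne n),\qquad F_n>0>F_n-\langle z_n,u_n\rangle.$$
*Then there are $r>0$ and a coercive Lipschitz convex function $f_0$ such that $f_0(0)<0$, $f_0(z_n)=F_n$, and $\partial f_0(z_n)$ contains the closed ball of radius $r$ about $u_n$.*

*Proof* Take the maximum of $\|x\|-C$ and the functions $F_n+\langle x-z_n,u_n\rangle+r\|x-z_n\|$, with $C$ large and $r$ small. □

## 3 Main result

We begin with two lemmas in the plane. Let $P$ be a two-dimensional space with a smooth, strictly convex, non-Euclidean norm. Put
$$H=\tfrac12\|\cdot\|^2,\qquad X=\nabla H:P\to P^*.$$
The map $X$ is continuous, injective and homogeneous, and Euler's identity gives $\xi\cdot X(\xi)=2H(\xi)$.

Since $P\setminus\{0\}$ is connected and $X$ is not linear, there is $e_1\neq0$ such that $X$ does not coincide with a linear map on any neighborhood of $e_1$. Fix any such $e_1$, and complete it to a basis with $X(e_1)\cdot e_2>0$. This basis and its dual basis identify $P$ and $P^*$ with $\mathbb R^2$.

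We write $|\cdot|$ for the Euclidean norm, $(s,t)^\perp=(-t,s)$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Hats denote Fourier coefficients on $\mathbb T$. Finally, let
$$\gamma(t)=e_1\cos t+e_2\sin t.$$

The first lemma shows that a small field with zero circulation along a curve near $\gamma$ has a potential whose Taylor remainder is small compared with the Bregman distance. It needs no second derivatives of the norm.

**Lemma 3.1** *For every sufficiently small $a>0$, there are a constant $C$ and a $C^1$-neighborhood $\mathcal U$ of $\gamma$, consisting of injective curves, with the following property. Let $\xi\in\mathcal U$, put $x=X\circ\xi$, and define*
$$D(t,s)=H(\xi(t))-H(\xi(s))-\xi(s)\cdot(x(t)-x(s)).$$
*Then $D(t,s)>0$ for $t\ne s$. Suppose that $\psi\in C^1(\mathbb T;P)$ is supported in $I=[-a,a]$ and satisfies $\int_{\mathbb T}\psi'\cdot x\,dt=0$. Then there is $G:\mathbb T\to\mathbb R$, vanishing outside $I$, such that, with $\varepsilon=\|\psi\|_{C^1}$ and for all $s,t$,*
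$$|G(t)|\le C\varepsilon,\qquad|\psi(t)-\psi(s)|\le C\varepsilon|x(t)-x(s)|, \tag{6}$$
$$|G(t)-G(s)-\psi(s)\cdot(x(t)-x(s))|\le C\varepsilon\min\{D(t,s),\,|x(t)-x(s)|^2\}. \tag{7}$$

*Proof* By Euler's identity,
$$D(t,s)=H(\xi(s))-H(\xi(t))-x(t)\cdot(\xi(s)-\xi(t)).$$
This is positive for $t\ne s$ by strict convexity.

Put $\nu=x/\|\xi\|$, the gradient of the norm at $\xi$. If $a$ and $\mathcal U$ are small, then on $2I=[-2a,2a]$ the vectors $\xi'$ and $\xi^\perp$ are close to $(0,1)$, and $\nu$ is close to $X(e_1)/\|e_1\|$. Hence $\xi'(\tau)\cdot\nu(t)$ and $\xi'(\tau)\cdot\xi(t)^\perp$ are bounded below by a positive constant for $\tau,t\in2I$. In particular, so is the derivative of $\|\xi(t)\|$.

Let $s<t$ lie in $2I$. We have
$$\xi(t)\cdot(\nu(t)-\nu(s))\ge0\ge\xi(s)\cdot(\nu(t)-\nu(s)),\qquad\det(\xi(s),\xi(t))>0.$$
These inequalities say that $\nu(t)-\nu(s)$ is a nonnegative combination of $\xi(s)^\perp$ and $\xi(t)^\perp$. Therefore
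$$x(t)-x(s)=(\|\xi(t)\|-\|\xi(s)\|)\,\nu(t)+k_1\xi(s)^\perp+k_2\xi(t)^\perp$$
with $k_1,k_2\ge0$. Taking the product with $\xi'(\tau)$, we obtain a uniform $c_0>0$ such that
$$\xi'(\tau)\cdot(x(t)-x(s))\ge c_0|x(t)-x(s)|,\qquad|x(t)-x(s)|\ge c_0(t-s) \tag{8}$$
for all $\tau\in2I$.

For $t\in I$, define the Riemann–Stieltjes integral
$$G(t)=\int_{-a}^t\psi\cdot dx=\psi(t)\cdot x(t)-\int_{-a}^t\psi'\cdot x\,d\tau.$$
Then $G(\pm a)=0$ and $|G|\le C\varepsilon$. Extend $G$ by zero.

Suppose first that $s,t\in2I$. The second inequality of (8) gives (6). Integration by parts and Euler's identity give
$$D(t,s)=\int_s^t(\xi(\tau)-\xi(s))\cdot dx(\tau),$$
while the expression inside the absolute value in (7) equals
$$\int_s^t(\psi(\tau)-\psi(s))\cdot dx(\tau).$$
Compare Riemann sums for these two integrals. The quotient $(\xi(\tau)-\xi(s))/(\tau-s)$ is an average of values of $\xi'$. By (8), each term of the first sum is therefore at least $c_0|\tau-s||\Delta x|$, for either order of $s$ and $t$. The corresponding term of the second sum has absolute value at most $\varepsilon|\tau-s||\Delta x|$. Thus the left side of (7) is at most $\varepsilon D(t,s)/c_0$. Moreover,
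$$D(t,s)\le D(t,s)+D(s,t)=(\xi(t)-\xi(s))\cdot(x(t)-x(s))\le C|x(t)-x(s)|^2$$
by (8). This proves (7) in this case.

If $s,t\notin I$, the left sides of (6) and (7) vanish. In the remaining case, one parameter is in $I$ and the other is outside $2I$. Then $|\xi(t)-\xi(s)|$ is bounded below. By compactness and strict convexity, so are $D(t,s)$ and $|x(t)-x(s)|$, uniformly over $\mathcal U$. The left sides are $O(\varepsilon)$, which finishes the proof. □

Call a sequence of maps $R_j:\mathbb Z\to\mathbb C\cup\{\infty\}$ *oscillatory* if $R_j(-k)=\overline{R_j(k)}$ and $R_j(k)\to k^2$ for every fixed $k$. These Fourier multipliers approximate $-d^2/dt^2$. When $R_j(k)=\infty$, an equation $\hat u(k)=R_j(k)\hat\xi(k)$ is understood to mean $\hat\xi(k)=0$.

**Lemma 3.2** *Let $\{R_j\}$ be oscillatory and $0<a<1$. There are positive numbers $\varepsilon_j\to0$ and $\ell_j\to1$ with the following property. For large $j$ and $|\sigma|\le\varepsilon_j$, there are $\xi\in C^1(\mathbb T;P)$ and $\psi\in C_c^\infty((-a,a);P)$, both affine in $\sigma$, such that*

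(i) *$u=\ell_j\xi+\psi$ satisfies $\hat u(k)=R_j(k)\hat\xi(k)$ for all $k$;*

(ii) *$\int\psi'\cdot X(\gamma)\,dt=\sigma$;*

(iii) *$\|\psi\|_{C^1}=O(\varepsilon_j)$ and $\|\xi-\gamma\|_{C^1}\to0$, uniformly in $\sigma$.*

*For large $j$, one can choose $\sigma$ so that $\int\psi'\cdot X(\xi)\,dt=0$.*

*Proof* We first show that the real-linear map
$$\psi\longmapsto\Big(\hat\psi(1),\ \int\psi'\cdot X(\gamma)\,dt\Big)\in\mathbb C^2\times\mathbb R \tag{9}$$
is onto. This is where the non-Euclidean hypothesis enters.

The four real components of $\hat\psi(1)$ are independent functionals. Suppose that the fifth is a combination of them. Then the distributional derivative of $X\circ\gamma$ on $(-a,a)$ is a combination of $\cos t$ and $\sin t$. Hence $X(\gamma(t))=M\gamma(t)+m$ there, for a matrix $M$ and a vector $m$. Differentiating $2H(\gamma)=\gamma\cdot X(\gamma)$ gives
$$m\cdot\gamma'=\gamma\cdot M\gamma'-\gamma'\cdot M\gamma=M_{12}-M_{21}.$$
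The right side is constant, so $m=0$. By homogeneity, $X=M$ near $e_1$, contrary to the choice of $e_1$.

We may thus fix a five-dimensional subspace $\mathcal W\subset C_c^\infty((-a,a);P)$ on which (9) is an isomorphism. For large $j$, put $\varepsilon_j=|R_j(1)-1|+1/j$. Since $\sum_{k\ge2}k^{-2}<1$, a comparison of lengths gives $\ell_j\in[1-\varepsilon_j,1+\varepsilon_j]$ with
$$|R_j(k)-\ell_j|\ge\varepsilon_j/k^2\qquad(|k|\ge2). \tag{10}$$
Let $\psi\in\mathcal W$ be the preimage of $\big((R_j(1)-\ell_j)\hat\gamma(1),\sigma\big)$ under (9). Define
$$\hat\xi(\pm1)=\hat\gamma(\pm1),\qquad\hat\xi(k)=\frac{\hat\psi(k)}{R_j(k)-\ell_j}\quad(k\ne\pm1).$$
Then (i) and (ii) hold.

Because $\mathcal W$ is a fixed finite-dimensional space of smooth functions, $\|\psi\|_{C^1}=O(\varepsilon_j)$ and $|\hat\psi(k)|\le C\varepsilon_j(1+|k|)^{-6}$. By (10), $|\hat\xi(k)|\le Ck^{-4}$ for $|k|\ge2$. For each fixed $k\ne\pm1$, the denominator tends to $k^2-1\ne0$, so $\hat\xi(k)\to0$ uniformly in $\sigma$. Dominated convergence gives (iii).

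Finally, (ii), (iii) and the continuity of $X$ give $\int\psi'\cdot X(\xi)\,dt=\sigma+o(\varepsilon_j)$. This continuous function of $\sigma$ changes sign on $[-\varepsilon_j,\varepsilon_j]$. □

We now return to $E$. If $E$ is non-Hilbert, then so is $E^*$, and Lemma 2.2 provides a plane $P\subset E^*$ as above. Define $Q:E\to P^*$ by $Qz\cdot\xi=\langle z,\xi\rangle$. Then
$$QJ^{-1}\xi=X(\xi)\qquad(\xi\in P). \tag{11}$$
The next two lemmas realize the curves of Lemma 3.2 by nonsmooth and by smooth convex functions.

**Lemma 3.3** *Let $E$ be non-Hilbert and $c\in(0,1]$. There are $N\ge3$, $r>0$, $N$-periodic sequences $\{\zeta_n\},\{\chi_n\}\subset P$, and a coercive Lipschitz convex function $f_0$ on $E$ such that $\zeta_1,\dots,\zeta_N$ are distinct and*
$$\chi_{n+1}=(1-c)(2\chi_n-\chi_{n-1})+c\zeta_n. \tag{12}$$
*Moreover, with $\bar z_n=J^{-1}\zeta_n$ and $u_n=2\chi_n-\chi_{n-1}-\zeta_n$,*
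$$f_0(\bar z_n)>0>f_0(0),\qquad\{u\in E^*:\|u-u_n\|\le r\}\subset\partial f_0(\bar z_n). \tag{13}$$

*Proof* Put $\omega=2\pi/N$ and $\Delta_k=(1-e^{-ik\omega})^2$. The function $(1-e^{-i\theta})^2=-4e^{-i\theta}\sin^2(\theta/2)$ takes no negative real value. Hence $c+(1-c)\Delta_k$ is bounded away from zero. The maps
$$R_N(k)=-\frac{c}{\omega^2}\,\frac{\Delta_k}{c+(1-c)\Delta_k}$$
form an oscillatory sequence. Fix $a$ as in Lemma 3.1. For large $N$, take $\ell,\xi,\psi,u$ from Lemma 3.2 with zero circulation, and take $G$ from Lemma 3.1.

Define a continuous function $\chi$ by
$$\hat\chi(k)=\frac{c\,e^{-ik\omega}}{c+(1-c)\Delta_k}\,\hat\xi(k),$$
and put $\chi_n=\chi(n\omega)$ and $\zeta_n=\xi(n\omega)$. Comparing Fourier coefficients gives (12) and $u_n=(\omega^2/c)\,u(n\omega)$.

Let $F=\ell H\circ\xi+G$ and $x=X\circ\xi$. By (7), for large $N$ and $t\ne s$,
$$F(t)-F(s)-u(s)\cdot(x(t)-x(s))\ge(\ell-o(1))D(t,s)>0.$$
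Also, uniformly on $\mathbb T$,
$$F=H(\gamma)+o(1)>0,\qquad F-u\cdot x=-H(\gamma)+o(1)<0.$$
By (11), Lemma 2.5 applies to $\bar z_n$, $u_n$ and $F_n=(\omega^2/c)F(n\omega)$. □

**Lemma 3.4** *Let $E$ be a non-Hilbert space that is either 2-uniformly convex or an $L_p$ space with $1<p<\infty$. Let $\{R_j\}$ be oscillatory. For large $j$, there are an injective continuous curve $\xi:\mathbb T\to P$ in a plane $P\subset E^*$ and a continuous, Gâteaux differentiable $f:E\to\mathbb R$ such that*

(i) *$f-\frac14\|\cdot\|^2$ and $\|\cdot\|^2-f$ are convex;*

(ii) *$u(t)=\nabla f(J^{-1}\xi(t))$ is continuous and $P$-valued, and $\hat u(k)=R_j(k)\hat\xi(k)$ for all $k$.*

*Proof* Lemmas 3.2, 3.1 and 2.4 give $\ell_j,\xi,\psi$ and a function $g$ on $P^*$ such that
$$\nabla g(X(\xi(t)))=\psi(t),\qquad\|g\|_{C^{1,1}}\to0\quad\text{as }j\to\infty.$$

If $E$ is 2-uniformly convex, put $f=\frac{\ell_j}2\|\cdot\|^2+g\circ Q$. The Lipschitz constant of $\nabla(g\circ Q)$ tends to zero, so Lemma 2.3 gives (i). By (11), $u=\ell_j\xi+\psi$, which gives (ii).

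It remains to treat $E=L_p(\Omega)$ with $p>2$. Since $\dim E\ge2$, we can partition $\Omega$ into sets $\Omega_1,\Omega_2$ that support nonnegative unit vectors $v_1,v_2$. Take $P=\operatorname{span}\{Jv_1,Jv_2\}$. Then $J^{-1}P=\operatorname{span}\{v_1,v_2\}$, which $Q$ identifies with $P^*$. We use the coordinates $s_1v_1+s_2v_2$ on $P^*$.

The norm of $P$ is analytic and non-Euclidean on the open positive quadrant, so we may choose $e_1$ there. Take $a$ small. Multiply $g$ by a fixed smooth cutoff that has compact support in the open positive quadrant and equals 1 near $X(\gamma(I))$. For large $j$ this leaves $\nabla g$ unchanged on the curve, because $G$ and $\psi$ vanish outside $I$.

Let $\vartheta$ be smooth, with $\vartheta=1$ on $[0,1]$ and $\vartheta=0$ on $[2,\infty)$. For $s\in[0,\infty)^3$ and $z\in E$, put
$$h(s)=\tfrac12\|s\|_p^2,\qquad\tilde g(s)=g(s_1,s_2)\vartheta(s_3),\qquad S(z)=\big(\|z^+1_{\Omega_1}\|,\|z^+1_{\Omega_2}\|,\|z^-\|\big).$$
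Differentiation and the Cauchy–Schwarz inequality give
$$\partial_ih(s)=\|s\|_p^{2-p}s_i^{p-1},\qquad\nabla^2h(s)\succeq\|s\|_p^{2-p}\operatorname{diag}(s_i^{p-2}).$$
The function $\tilde g$ is supported in a fixed compact set on which $s_1,s_2$ are bounded away from zero, and it depends on $s_3$ only where $s_3\ge1$. Hence, for large $j$, both $\frac14h\pm\tilde g$ are convex and nondecreasing in each variable.

The components of $S$ are convex, and $h\circ S=\frac12\|\cdot\|^2$. Therefore $f=(\ell_jh+\tilde g)\circ S$ satisfies (i). It is differentiable, since each component of $S$ is differentiable where it is nonzero.

Let $z=s_1v_1+s_2v_2$. If $s_1,s_2>0$, the gradient of $\tilde g\circ S$ at $z$ is $\nabla g(Qz)$. Otherwise both vanish. Thus again $u=\ell_j\xi+\psi$. □

**Theorem 3.5** *Let $E$ be a smooth, strictly convex and reflexive non-Hilbert space. There is $\mu_*=\mu_*(E)<1$ with the following property. Let $\lambda>0$, and let $\{\mu_n\}\subset[0,1]$ satisfy $\mu_n\ge\mu_*$ for all large $n$. Then there are a coercive Lipschitz convex function $f:E\to\mathbb R$ and a starting point $w_0=w_1$ such that the sequence (3) is eventually periodic, does not converge, and satisfies*
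$$\inf_nf(w_n)>\min f.$$

*Proof* By scaling $f$, we may assume $\lambda=1$. Apply Lemma 3.3 with $c=1$, so that $u_n=2\zeta_{n-1}-\zeta_{n-2}-\zeta_n$. Choose $\mu_*\in[\frac12,1)$ with $(1-\mu_*)\|\zeta_n-\zeta_{n-1}\|\le r$ for all $n$.

Suppose that a convex function $f\ge f_0$ agrees with $f_0$ at the points $\bar z_n$. Then (13) gives
$$\zeta_{n-1}+\mu(\zeta_{n-1}-\zeta_{n-2})-\zeta_n\in\partial f(\bar z_n)\qquad(\mu_*\le\mu\le1). \tag{14}$$
By (5), an orbit that visits two consecutive points of the cycle at a sufficiently late time follows the cycle forever. We construct $f$ so that an orbit starting at rest does this.

The vectors $Q\bar z_n$ are distinct over one period. Choose a unit vector $e\in P$ such that $\langle\bar z_n,e\rangle$ has a positive maximum, attained at only one index modulo $N$. Relabel the cycle so that this index is 0.

Fix $M\ge3$ with $\mu_n\ge\mu_*$ for $n\ge M-1$. Define
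$$s_0=s_1=0,\qquad s_{n+1}=s_n+\mu_n(s_n-s_{n-1})+1,\qquad t_n=s_M-1-s_n.$$
Then $t_M=-1$ and
$$t_0=t_1\ge\dots\ge t_{M-1}=\mu_{M-1}(s_{M-1}-s_{M-2})\ge\tfrac12.$$
For a large number $K$, prescribe
$$Jw_n=\zeta_{-1}+u_{-1}-Kt_ne\quad(0\le n\le M-1),\qquad w_M=\bar z_{-1},\qquad w_{M+1}=\bar z_0.$$
Direct substitution gives
$$Jw_n+\mu_n(Jw_n-Jw_{n-1})-Jw_{n+1}=\begin{cases}-Ke,&1\le n\le M-2,\\ u_{-1},&n=M-1,\\ U,&n=M,\end{cases}\tag{15}$$
where $U=K\mu_Mt_{M-1}e+O(1)$ as $K\to\infty$. Put
$$V(z)=-K\langle z,e\rangle-K^{3/2},\qquad W(z)=f_0(\bar z_0)+\langle z-\bar z_0,U\rangle,\qquad f=\max\{f_0,V,W\}.$$
This function is convex, Lipschitz and coercive.

For $n\le M-1$, we have $\|w_n\|=O(K)$. By (11) and the continuity and homogeneity of $X$, also $\langle w_n,e\rangle=-K(t_n+o(1))$. Hence, for large $K$,
$$V(w_n)=K^2(t_n+o(1)),\qquad f_0(w_n)=O(K),\qquad W(w_n)<0.$$
Thus $f(w_n)=V(w_n)>0$ and $-Ke\in\partial f(w_n)$.

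As $K\to\infty$, the values of $V$ at 0 and at all $\bar z_n$ tend to $-\infty$. By the choice of $e$, the same holds for $W$, except at $\bar z_0$, where $W=f_0$. For large $K$, therefore, $f$ agrees with $f_0$ at 0 and on the cycle, and $U\in\partial f(\bar z_0)$.

By (5) and (15), the prescribed points are the iterates of (3). By (14), the later iterates follow the cycle. The orbit takes finitely many values, and $f$ is positive at each of them, whereas $f(0)<0$. □

*Remark 1* Every subgradient used above lies in $P$. If the norm in the proof of Lemma 2.5 is replaced by $\|Q(\cdot)\|_1$, the same argument produces an $f$ that attains its minimum and is the maximum of finitely many continuous affine functions.

**Theorem 3.6** *Let $E$ be a non-Hilbert space that is either smooth and 2-uniformly convex, or an $L_p$ space with $1<p<\infty$. There are $C\ge1$ and $\eta>0$, depending only on $E$, with the following property. Let $\kappa\ge1$, $d\ge1$ and $0\le\rho<1$. Suppose that a scheme (4) satisfies, for all initial points $x_0,\dots,x_{d-1}$,*

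(a) *$x_n\to\arg\min f$ in norm for every $f\in\mathcal F_\kappa$;*

(b) *$\limsup\|x_n\|^{1/n}\le\rho$ for $f=\frac\ell2\|\cdot\|^2$ whenever $\kappa^{-1}\le\ell\le1$.*

*Then*
$$1-\rho\le\min\Big\{\frac{C^d}{\kappa},\ \frac{C}{\kappa^{1/2+\eta}}\Big\}. \tag{16}$$

*Proof* **Step 1. A holomorphic function attached to the scheme.** Put $m=1/\kappa$, $\delta=1-\rho$ and
$$\alpha(z)=z^d-\sum_{i=1}^d\alpha_iz^{d-i},\qquad\beta(z)=\sum_{i=1}^d\beta_iz^{d-i}.$$
Apply (a) to $\frac12\|\cdot\|^2-\langle\cdot,e\rangle$ with $e\ne0$, and pass to the weak limit in (4). This gives $\alpha(1)=0$.

For the functions in (b), the sequence $Jx_n$ obeys the linear recursion with characteristic polynomial $\alpha+\ell\beta$. All roots of this polynomial therefore lie in $|z|\le\rho$ when $m\le\ell\le1$. It follows that
$$q=\frac{\alpha+m\beta}{\alpha+\beta}$$
is holomorphic on $|z|>\rho$, including infinity, with $q(1)=m$ and $q(\infty)=1$. It omits $(-\infty,0]$ there. Indeed, $q(z)=-t$ with $t\geq0$ would make $z$ a root for $\ell=(m+t)/(1+t)$.

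Using the principal square root, define
$$\Phi(s)=\sqrt{q\Big(\frac{1+s}{1-s}\Big)},\qquad\Gamma(\sigma)=2\log\Phi(e^\sigma).$$
The function $\Phi$ maps the right half-plane into itself, is continuous up to the boundary, is positive on $(0,\infty)$, and satisfies $\Phi(1)=1$. The Schwarz–Pick lemma gives $|\Gamma'|\le2$. In particular,
$$\Phi(s)\ge s\qquad(0<s\le1). \tag{17}$$
The point $s=\delta/5$ corresponds to a real $z$ with $|z-1|\le\delta/2$. Harnack's inequality for $\operatorname{Re}\sqrt q$ on $|z-1|<\delta$ gives
$$\Phi(\delta/5)^2\le9m. \tag{18}$$

**Step 2. The slope cannot approach 2.** We claim that there are $K\ge9$ and $\theta\in(0,1)$, depending only on $E$, such that
$$\Gamma'(\sigma)\le2-\theta\quad\text{whenever }\sigma<0\text{ and }Km\le e^{\Gamma(\sigma)}\le1/K. \tag{19}$$

Suppose not. Then there are schemes satisfying (a) and (b), with arbitrary parameters $\kappa_j,d_j,\rho_j$, and points $s_j\in(0,1)$ such that
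$$jm_j\le\Phi_j(s_j)^2\le1/j,\qquad s_j\Phi_j'(s_j)/\Phi_j(s_j)\to1.$$
By (17), $s_j\to0$. Put
$$\Psi_j(\zeta)=\frac{\Phi_j(s_j\zeta)}{\Phi_j(s_j)},\qquad T(\zeta)=\frac{\zeta-1}{\zeta+1},\qquad S_j=T\circ\Psi_j\circ T^{-1}.$$
Each $S_j$ maps the unit disc into itself, with $S_j(0)=0$ and $S_j'(0)\to1$. Hence
$$\frac1{2\pi}\int_0^{2\pi}|S_j(e^{i\tau})-e^{i\tau}|^2\,d\tau\le2-2S_j'(0)\to0.$$
Thus $\Psi_j(iy)\to iy$ in measure on bounded intervals.

For fixed $k\ge1$, the maps $t\mapsto\tan(ks_jt)/s_j$ converge to $kt$ in $C^1[1,2]$. Therefore
$$\Psi_j\big(i\tan(ks_jt)/s_j\big)\to ikt \tag{20}$$
in measure on $[1,2]$. After passing to a diagonal subsequence, we can fix one $t\in[1,2]$ at which (20) holds for every $k$.

Put $\omega_j=2s_jt$ and $L_j=t^2\Phi_j(s_j)^2$. Then $\omega_j\to0$, $L_j\to0$ and $m_j/L_j\to0$. The point $z=e^{ik\omega_j}$ corresponds to $s=i\tan(ks_jt)$, so (20) gives $q_j(e^{ik\omega_j})/L_j\to-k^2$. The polynomials $\alpha,\beta$ of the $j$th scheme have no common zero on the unit circle. Consequently,
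$$R_j(k)=-\frac{\alpha(e^{ik\omega_j})}{L_j\,\beta(e^{ik\omega_j})}=\frac{m_j-q_j(e^{ik\omega_j})}{L_j\big(1-q_j(e^{ik\omega_j})\big)}$$
defines an oscillatory sequence.

Take $\xi,f,u$ from Lemma 3.4. For large $j$, the function $L_jf$ belongs to $\mathcal F_{\kappa_j}$, and
$$\alpha(e^{ik\omega_j})\hat\xi(k)+L_j\beta(e^{ik\omega_j})\hat u(k)=0\qquad(k\in\mathbb Z).$$
It follows that $x_n=J^{-1}\xi(n\omega_j)$ is an orbit of the $j$th scheme for the objective $L_jf$. Since $\xi$ is injective and $0<\omega_j<2\pi$, the differences $Jx_{n+1}-Jx_n\in P$ are bounded away from zero. This contradicts (a) and proves (19).

**Step 3. Integration.** If $\kappa\le K^2$, then (16) holds once $C$ is large enough. Let $\kappa>K^2$. By (18) and $\Phi(1)=1$, there is an interval $[\sigma_1,\sigma_2]\subset[\log(\delta/5),0]$ on which $e^\Gamma$ passes from $Km$ to $1/K$ and stays between these values. By (19),
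$$\log(\kappa/K^2)=\int_{\sigma_1}^{\sigma_2}\Gamma'\,d\sigma\le(2-\theta)\log(5/\delta).$$
This is the second bound in (16), with $\frac12+\eta=\frac1{2-\theta}$.

For the first bound, note that the zeros and poles of $q$ lie in the open unit disc. Hence
$$\Phi(s)^2=\text{const}\cdot\prod_{i=1}^d\frac{s+\tau_i}{s+\tau_i'},\qquad\operatorname{Re}\tau_i>0,\quad\operatorname{Re}\tau_i'>0.$$
So $\Gamma'(\log s)$ is a signed sum of $2d$ terms $s/(s+\tau)$ with $\operatorname{Re}\tau>0$. For $s>0$ we have $|s+\tau|\ge\max\{s,|\tau|\}$, and therefore
$$\Big|\frac s{s+\tau}-1_{\{s>|\tau|\}}\Big|\le\min\Big\{\frac s{|\tau|},\frac{|\tau|}s\Big\}.$$
The right side has integral 2 with respect to $ds/s$. Thus $\int_{\mathbb R}\operatorname{dist}(\Gamma',\mathbb Z)\,d\sigma\le4d$.

Every real $y\le2-\theta$ satisfies $y\le1+\theta^{-1}\operatorname{dist}(y,\mathbb Z)$. Apply this to $\Gamma'$ and integrate over $[\sigma_1,\sigma_2]$ to obtain
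$$\log(\kappa/K^2)\le\log(5/\delta)+4d/\theta.$$
Hence $\delta\le5K^2e^{4d/\theta}/\kappa$, which proves the first bound. □

*Remark 2* Theorem 3.6 has the following consequences in the spaces that it covers.

- The order $1/\kappa$ is exact for each fixed $d$. The non-inertial scheme $Jx_n=Jx_{n-1}-\nabla f(x_{n-1})$ contracts the Bregman distance from the minimizer by the factor $1-1/\kappa$ on $\mathcal F_\kappa$, by the argument of [15]. It satisfies (a) and (b) with $\rho=1-1/\kappa$.
- Gaining any fixed power of $\kappa$ requires memory at least of order $\log\kappa$.
- The dual form of Nesterov's method, with the tuning of Theorem 1.2, satisfies (b) with $\rho=1-\kappa^{-1/2}$ in every space. It must therefore violate (a) for all large $\kappa$.

## 4 Applications

### 4.1 Application to the characterization of Hilbert spaces

Call $\{\mu_n\}\subset[0,1]$ *minimizing in $E$* if (3) gives $f(w_n)\to\min f$ for every $\lambda>0$, every coercive Lipschitz convex $f$, and every start $w_0=w_1$. Theorems 1.1 and 3.5 give the following result at once.

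**Corollary 4.1** *For a smooth, strictly convex and reflexive real Banach space $E$, the following are equivalent:*

(i) *the norm of $E$ comes from an inner product;*

(ii) *the FISTA-type sequence $\mu_n=\frac{n-1}{n+2}$ is minimizing in $E$;*

(iii) *some sequence tending to 1 is minimizing in $E$;*

(iv) *every constant sequence with value in $[0,1)$ is minimizing in $E$.*

### 4.2 Application to the inertial Halpern-type algorithm

Neither a fixed relaxation nor a small anchoring term removes the cycles. In particular, the rule that controls $\mu_n$ in [1] cannot be replaced by an arbitrary constant below 1, even for convex minimization.

**Theorem 4.2** *Let $E$ be a smooth, strictly convex and reflexive non-Hilbert space. Fix $c\in(0,1]$, $\lambda>0$ and $v\in E$. There are a coercive Lipschitz convex function $f$, elements $\chi_0,\chi_1\in E^*$ and $\delta>0$ with the following property. Run (2) with $A=0$, $B=\partial f$ and $\lambda_n=\lambda$, and assume*
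$$|\mu_n-1|\le\delta,\quad a_n\le\delta,\quad|c_n-c|\le\delta\quad(n\ge1),\qquad\|Jw_i-\chi_i\|\le\delta\quad(i=0,1).$$
*Then $\{z_n\}$ is periodic, $\inf_nf(z_n)>\min f$, and $\{w_n\}$ does not converge in norm.*

*Proof* Use Lemma 3.3 and put $f=f_0/\lambda$. Starting from $\xi_i=Jw_i$, $i=0,1$, define
$$\xi_{n+1}=a_nJv+b_n\big(\xi_n+\mu_n(\xi_n-\xi_{n-1})\big)+c_n\zeta_n.$$
By (12), the errors $\epsilon_n=\xi_n-\chi_n$ satisfy
$$\|\epsilon_{n+1}-(1-c)(2\epsilon_n-\epsilon_{n-1})\|\le C\delta(1+\|\epsilon_n\|+\|\epsilon_{n-1}\|).$$
Both roots of $z^2-2(1-c)z+(1-c)$ have modulus $\sqrt{1-c}<1$. Variation of constants gives
$$\max_{k\le n}\|\epsilon_k\|\le C'\delta\big(1+\max_{k\le n}\|\epsilon_k\|\big),$$
with $C'$ independent of $n$. Hence $\sup_n\|\epsilon_n\|=O(\delta)$ for small $\delta$.

It follows that $\xi_n+\mu_n(\xi_n-\xi_{n-1})-\zeta_n$ lies within distance $r$ of $u_n$. By (5), (13) and induction, $z_n=\bar z_n$ and $Jw_n=\xi_n$ for all $n\geq1$.

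The sequence $\{\chi_n\}$ is periodic and, by (12), nonconstant. For small $\delta$, therefore, $\{Jw_n\}$ does not converge weakly, so $\{w_n\}$ does not converge in norm. □

### 4.3 Application to primal extrapolation

One may instead extrapolate in $E$:
$$y_n=w_n+\mu_n(w_n-w_{n-1}),\qquad w_{n+1}=(J+\lambda\partial f)^{-1}Jy_n. \tag{21}$$
Under a local regularity assumption, this method also cycles. The assumption below holds in every $L_p$ space of dimension at least two with $1<p<\infty$ and $p\ne2$: take a disc in the positive quadrant of a copy of $\ell_p^2$.

**Theorem 4.3** *Let $E$ be smooth, strictly convex and reflexive. Suppose that a plane $P\subset E$ contains an open disc on which $\|\cdot\|^2$ is of class $C^3$, with positive definite and nonconstant Hessian. Then there is $\mu_*<1$ with the following property. For every $\lambda>0$, there are a proper, convex, lower semicontinuous $f$ with a minimizer, and points $w_0,w_1$, such that for every $\{\mu_n\}\subset[\mu_*,1]$ the sequence (21) is periodic and contains no minimizer.*

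*Proof* We take $f=+\infty$ outside $P$. For $y\in P$, the restriction of $Jy$ to $P$ is $X(y)$. We may thus assume $E=P$, $J=X$ and, by scaling, $\lambda=1$.

Choose $e_1$ in the disc so that the Hessian is not constant near $e_1$. Choose $a$ so that $\gamma(2I)$ lies in the disc. Apply Lemma 3.2 with $\omega=2\pi/N$ and $R_N(k)=-(1-e^{-ik\omega})^2/\omega^2$, leaving $\sigma$ free. It gives
$$y(t):=2\xi(t-\omega)-\xi(t-2\omega)=(1+\omega^2\ell)\xi(t)+\omega^2\psi(t).$$
By homogeneity,
$$X(y)-X(\xi)=\omega^2\big(\ell X(\xi)+\tilde\psi\big),$$
where $\tilde\psi=0$ outside $I$ and, on $I$,
$$\tilde\psi=\int_0^1\nabla^2H\big((1+\omega^2\ell)\xi+\tau\omega^2\psi\big)\psi\,d\tau.$$
Hence $\|\tilde\psi\|_{C^1}=O(\varepsilon_N)$, and
$$\int\tilde\psi\cdot\xi'\,dt=\int_I\psi\cdot(X\circ\gamma)'\,dt+o(\varepsilon_N)=-\sigma+o(\varepsilon_N).$$
Choose $\sigma$ to make this integral zero. Put $G(t)=\int_{-a}^t\tilde\psi\cdot\xi'$ on $I$ and $G=0$ elsewhere. We compare
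$$G(t)-G(s)-\tilde\psi(s)\cdot(\xi(t)-\xi(s))$$
with the Bregman distance
$$H(\xi(t))-H(\xi(s))-X(\xi(s))\cdot(\xi(t)-\xi(s)).$$

- If $s,t\in2I$, the first is $O(\varepsilon_N|t-s|^2)$ and the second is at least a fixed positive multiple of $|t-s|^2$.
- If $s,t\notin I$, the first vanishes.
- Otherwise, the first is $O(\varepsilon_N)$ and the second is bounded away from zero.

As in Lemma 3.3, for large $N$ we can therefore apply Lemma 2.5 at $t=n\omega$ to the points $\xi$, the functionals $X(y)-X(\xi)$ and the values $\omega^2(\ell H(\xi)+G)$. Let $f$ be the resulting function. By (5), $w_n=\xi(n\omega)$ solves (21) with $\mu_n=1$. Since $X$ is continuous and the subdifferentials contain balls, the same sequence solves (21) whenever all $\mu_n$ are sufficiently close to 1. □

### 4.4 Discussion and conclusion

**Discussion.** The results have the following scope.

- The constants $\mu_*$, $C$ and $\eta$ come from limiting arguments and are not explicit.
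- The parameters are prescribed in advance. The theorems do not address adaptive restarts [16] or rules that reduce $\mu_n$ during the run, and they do not contradict the convergence theorem or the Euclidean experiments of [1].
- Theorem 3.5 uses the usual start at rest. Theorem 3.6 assumes convergence from arbitrary initial points, as in the cycle approach of [7]. Theorems 4.2 and 4.3 use suitably chosen initial pairs.
- The class $\mathcal F_\kappa$ is defined relative to the squared norm. If $J$ is both Lipschitz and strongly monotone, it agrees, up to constant factors in the parameters, with the usual class of strongly convex functions with Lipschitz gradient.
- We do not determine the best exponent of $\kappa$ that (4) can attain with unbounded memory.

**Conclusion.** Among smooth, strictly convex and reflexive spaces, the inertial proximal algorithm with dual extrapolation and FISTA-type parameters minimizes all coercive Lipschitz convex functions exactly in Hilbert spaces. In non-Hilbert 2-uniformly convex spaces and $L_p$ spaces, globally convergent dual schemes with constant coefficients cannot attain Nesterov's exponent, and with bounded memory they cannot improve the order of the non-inertial method. Attaining the Hilbert space rates in these settings requires more than prescribed extrapolation of the forms (3) and (4); the primal–dual couplings of [5, 10, 18] are examples of methods outside these forms.
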